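# Total Generalized Variation with a Large First-Order Weight: Boundary Twist and the Absence of a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension one, Total Generalized Variation (TGV) regularization reduces exactly to second-order total variation (TV²) once the first-order weight dominates the second-order one. The same has been expected for images. We show that this is false and compute the difference between the two models. On a box in any dimension, for arbitrary $L^2$ data and spatially varying weights, the optimal values differ at first order by an explicit boundary integral. It vanishes precisely when the normal derivative of the TV² solution is constant on every face. Otherwise the reconstruction keeps changing with the first-order weight, however large that weight is. No regularity of solutions is assumed: we prove that the gradient of the TV² solution has a trace of bounded variation and satisfies a Rellich identity. We also give a counterexample whose obstruction lies in the interior.

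## 1. Introduction

In this work we determine what remains of the first-order weight of TGV when this weight is large. For $\varepsilon>0$, consider the problem of minimizing
$$
E_\varepsilon(v,w)=\frac12\|Tv-f\|_{L^2(\Omega)}^2+\frac1\varepsilon\int_\Omega\alpha_1\,d|Dv-w|+\int_\Omega\alpha_0\,d|\mathcal Ew| \tag{1.1}
$$
over $\mathrm{BV}(\Omega)\times\mathrm{BD}(\Omega)$, where $\mathcal E$ is the symmetrized gradient. This is the model of Hintermüller, Papafitsoros, Rautenberg and Sun [8] with weights $(\alpha_0,\alpha_1/\varepsilon)$. For scalar weights it goes back to [3]. As $\varepsilon\to0$, the constraint $w=Dv$ is enforced and one obtains the TV² energy
$$
E_0(v)=\frac12\|Tv-f\|_{L^2(\Omega)}^2+\int_\Omega\alpha_0\,d|D^2v|. \tag{1.2}
$$
We denote the minimal values by $m_\varepsilon\le m_0$, and minimizers by $(u_\varepsilon,w_\varepsilon)$ and $u$.

The extreme regimes for scalar weights were studied by Papafitsoros and Valkonen [9]. In every dimension, TGV stops depending on $\alpha_0$ once $\alpha_0/\alpha_1$ exceeds a threshold. For the opposite regime they proved that, in one-dimensional denoising of BV data, TGV and TV² have the same solution for all sufficiently small $\alpha_0$ [9, Proposition 2]; see also [10]. In higher dimensions the singular part of the derivative of the solution is known to tend to zero [13]. An extension of the threshold result was anticipated in [9]. Numerical evidence for it is reported in [8, Section 6.3], where it matters because a bilevel algorithm cannot adjust a weight that has no effect.

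We ask a more precise question: *which features of the image, and which values of the function $\alpha_1$, govern the difference between (1.1) and (1.2)?* To leading order, both lie on the boundary. For the anisotropic model with scalar weights on a rectangle, our result reads
$$
m_\varepsilon=m_0-\varepsilon\,\frac{\alpha_0^2}{\alpha_1}\sum_{\Gamma\text{ side of }\Omega}\mathrm{TV}(\partial_\nu u;\Gamma)+o(\varepsilon). \tag{1.3}
$$
Theorem 2.1 gives the corresponding formula for isotropic and anisotropic norms, varying weights and all dimensions $d\ge2$. It follows that the threshold of [9] fails for an open dense set of $C^2$ images, including $f=x_1x_2$.

The mechanism has a classical counterpart in plate theory. The energies (1.1) and (1.2) are linear-growth analogues of the Reissner–Mindlin and Kirchhoff energies. At a free edge of a Kirchhoff plate, the twisting moment is balanced by a concentrated shear force, as explained by Thomson and Tait [12]. In the predual of (1.1), derived in [8], the shear force is instead bounded by $\alpha_1/\varepsilon$. For linear plates with smooth data, the resulting boundary layer was analyzed by Arnold and Falk [2].

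An expansion around a smooth solution is not available here, since $D^2u$ is only a measure and may vanish on open sets. We replace it by a Rellich identity, obtained by moving each face of $\Omega$ in both directions. Two tools come from earlier work: variable step mollifiers [7], and the cancellation of first-order terms between opposite inner variations, used for jump sets in [13, 5].

**The structure of the paper.** Section 2 fixes the setting and states the results. Section 3 collects the variations that we use. The boundary regularity of $u$ and the Rellich identity are proved in Section 4, and the boundary layer is analyzed in Section 5. Section 6 draws the consequences for the dependence on $\alpha_1$. The interior counterexample is deferred to Appendix A.

## 2. The limit problem and its boundary Hessian

### 2.1. Setting

Let $\Omega=\prod_{k=1}^d(0,l_k)$, $d\ge2$, and $d^*=d/(d-1)$. We assume that

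- $f\in L^2(\Omega)$, and $T:L^{d^*}(\Omega)\to L^2(\Omega)$ is linear, bounded and injective;
- $\alpha_0\in C^1(\overline\Omega)$ and $\alpha_1\in C(\overline\Omega)$ are strictly positive.

This includes denoising for $d=2$. We extend $\alpha_0$ as a positive $C^1$ function near $\overline\Omega$.

As in [8], $r=2$ is the isotropic case and $r=\infty$ the anisotropic one. On vectors and matrices, $|\cdot|_r$ is the entrywise $\ell^r$ norm, and $|\cdot|$ is its dual, the $\ell^2$ or $\ell^1$ norm respectively. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm.

Problem (1.2) is posed in $\mathrm{BH}(\Omega)=\{v\in W^{1,1}:\nabla v\in\mathrm{BV}\}\subset W^{1,d^*}(\Omega)$; see [6]. The spaces BV and BD embed continuously in $L^{d^*}$ and compactly in $L^1$ [1, 11]. The Poincaré inequality and norm equivalence for TGV [4] give
$$
\|v\|_{\mathrm{BV}}+\|w\|_{\mathrm{BD}}\le C\big(\|Tv\|+|Dv-w|(\Omega)+|\mathcal Ew|(\Omega)\big). \tag{2.1}
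$$
Thus minimizers exist, and $u_\varepsilon$, $u$ are unique because $T$ is injective. All statements hold for any choice of $w_\varepsilon$. Set
$$
G(v)=\tfrac12\|Tv-f\|^2,\qquad R(v)=\int_\Omega\alpha_0\,d|D^2v|,\qquad g=T^*(f-Tu)\in L^d(\Omega).
$$

When treating a face $\Gamma$, we choose coordinates $x=(x',x_d)$ such that $\Omega=\Gamma\times(0,l_d)$, with $\Gamma$ an open box in $\mathbb R^{d-1}$. Primes on derivatives and vectors indicate tangential components, and $S_h=\Gamma\times(0,h)$. For a symmetric matrix we write
$$
A=\begin{pmatrix}A'&b\\ b^\top&A_{dd}\end{pmatrix},\qquad A^\flat=\begin{pmatrix}A'&b\\ b^\top&0\end{pmatrix}.
$$
Let $\varphi$ and $\psi$ be the traces of $u$ and $\partial_du$ on $\Gamma$, so that the trace of $\nabla u$ is $(\nabla'\varphi,\psi)$. The *boundary Hessian* is the distribution
$$
M=M_\Gamma=\begin{pmatrix}D'^2\varphi&D'\psi\\ (D'\psi)^\top&0\end{pmatrix}.
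$$
We call a function in $\mathrm{BH}(\Omega)$ *twisted* if the trace of its normal derivative is nonconstant on at least one face.

For $A=A^\flat$ define
$$
\Phi(A)=\begin{cases}|b|,&r=\infty,\\[2pt] \dfrac{|b|}2-\dfrac{|A'|}{2\sqrt2}\arctan\dfrac{\sqrt2\,|b|}{|A'|},&r=2,\end{cases} \tag{2.2}
$$
extended by continuity to $A'=0$. This function is one-homogeneous, and it is positive exactly when $b\ne0$. For a one-homogeneous $j$ and a measure $N$, we abbreviate $j(x,\frac{dN}{d|N|})\,d|N|$ by $j(x,dN)$.

### 2.2. Main results

**Theorem 2.1.** *Each $M_\Gamma$ is a finite measure. With*
$$
B=\sum_\Gamma\int_\Gamma\frac{\alpha_0^2}{\alpha_1}\,\Phi(dM_\Gamma),
$$
*the following hold as $\varepsilon\to0$.*

*(i) $m_\varepsilon=m_0-\varepsilon B+o(\varepsilon)$ and $\|Tu_\varepsilon-Tu\|=o(\sqrt\varepsilon)$.*

*(ii) For every $\phi\in C(\overline\Omega)$,*
$$
\frac1{\varepsilon^2}\int_\Omega\phi\,d|Du_\varepsilon-w_\varepsilon|\longrightarrow\sum_\Gamma\int_\Gamma\phi\,\frac{\alpha_0^2}{\alpha_1^2}\,\Phi(dM_\Gamma).
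$$

*(iii) $B>0$ if and only if $u$ is twisted. In that case $\liminf\varepsilon^{-1}\|Tu_\varepsilon-Tu\|\ge B/\|Tu\|$. Moreover, the functions $u$ and $u_\varepsilon$, $0<\varepsilon<\infty$, are then pairwise distinct, and $w_\varepsilon\ne Du_\varepsilon$ for every $\varepsilon>0$.*

Twist is typical in the very regime in which a threshold was expected.

**Corollary 2.2.** *Replace $\alpha_0$ by $s\alpha_0$, $s>0$.*

*(i) If $u_{\rm true}\in\mathrm{BH}(\Omega)$ is twisted, there is $c>0$ such that $u$ is twisted whenever $s\le c$ and $\|f-Tu_{\rm true}\|^2\le cs$.*

*(ii) If $T$ has dense range, then for every $f$ in a dense $G_\delta$ subset of $L^2(\Omega)$ there are arbitrarily small $s$ for which $u$ is twisted.*

Finally, the absence of twist does not restore the threshold.

**Theorem 2.3.** *Let $d=r=2$, $T=\mathrm{Id}$, and let $\alpha_0$ be constant. For every $n\in\mathbb N$ there is $f\in C_c^n(\Omega)$ such that $u$ vanishes near $\partial\Omega$, but $m_\varepsilon<m_0$ and $u_\varepsilon\ne u$ for every $\varepsilon>0$.*

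## 3. A series of variations

Below, constants $C$ do not depend on the auxiliary parameters $K,L,\Gamma',\Gamma''$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on them.

### 3.1. Convergence of the solutions

Let $N_h$ be matrix-valued measures on boxes $\Omega^h\to\Omega$. We say that $N_h\to D^2u$ *strictly* if they converge as distributions in $\Omega$ and $\limsup\int_{\Omega^h}\alpha_0\,d|N_h|\le R(u)$. Lower semicontinuity then gives
$$
\limsup|N_h|(\Omega^h\setminus U)\le C|D^2u|(\Omega\setminus U)\quad\text{for every open }U\Subset\Omega. \tag{3.1}
$$
In particular, no mass accumulates at the boundary.

**Lemma 3.1.** *As $\varepsilon\to0$, we have $(u_\varepsilon,w_\varepsilon)\to(u,\nabla u)$ in $L^1$ and weakly in $L^{d^*}$. Furthermore $Tu_\varepsilon\to Tu$ in $L^2$, $\mathcal Ew_\varepsilon\to D^2u$ strictly, and $|Du_\varepsilon-w_\varepsilon|(\Omega)=o(\varepsilon)$. For $\phi\in C_c^\infty(\Gamma,\mathbb R^d)$ and $h_\varepsilon\downarrow0$,*
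$$
\operatorname*{ess\,sup}_{0<t<h_\varepsilon}\Big|\int_\Gamma\phi\cdot\big(w_\varepsilon(\cdot,t)-(\nabla'\varphi,\psi)\big)\,dx'\Big|\to0. \tag{3.2}
$$

*Proof.* By $m_\varepsilon\le m_0$ and (2.1), the pairs are bounded in $\mathrm{BV}\times\mathrm{BD}$. Every limit $(v,w)$ satisfies $w=Dv$ and $E_0(v)\le m_0$, so $v=u$. The three terms of (1.1) have lower limits at least $G(u)$, $0$ and $R(u)$, while their sum is at most $G(u)+R(u)$. Hence each converges to its bound. This proves everything except (3.2).

For $k<d$ we have $D_dw_k=2(\mathcal Ew)_{kd}-D_kw_d$, and $D_dw_d=(\mathcal Ew)_{dd}$. Therefore the variation of $t\mapsto\int_\Gamma\phi\cdot w_\varepsilon(\cdot,t)$ on $(0,s)$ is at most
$$
C\|\phi\|_{C^1}\big(|\mathcal Ew_\varepsilon|(S_s)+\|w_\varepsilon\|_{L^1(S_s)}\big).
$$
Compare this function with its mean over $(0,s)$. Letting $\varepsilon\to0$ and then $s\to0$, we obtain (3.2) from (3.1). ∎

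We also need a bound on small displacements. Let $U\supset\Omega$ be a box, and let $\theta:\Omega\to U$ be an injective smooth map with $\det D\theta\ge\frac12$ and $|\theta-\mathrm{id}|_\infty\le s\le\min_k l_k$. For $v\in\mathrm{BV}(U)$ and $w\in L^{d^*}(U,\mathbb R^d)$,
$$
\|v\circ\theta-v\|_{L^{d^*}(\Omega)}\le C\big(|Dv-w|(U)+s\|w\|_{L^{d^*}(U)}\big). \tag{3.3}
$$
To see this, divide $U$ into congruent boxes $Q$ with side lengths in $[s,2s]$. Let $Q^*$ be the box formed by $Q$ and its neighbours. By the Sobolev–Poincaré and Hölder inequalities,
$$
\|v\circ\theta-v\|_{L^{d^*}(Q\cap\Omega)}\le C|Dv|(Q^*)\le C\big(|Dv-w|(Q^*)+s\|w\|_{L^{d^*}(Q^*)}\big).
$$
Taking the $\ell^{d^*}$ norm over $Q$ gives (3.3).

### 3.2. Moving the faces

Let $X(x)=(X_1(x_1),\dots,X_d(x_d))$ be smooth, $\theta_h=\mathrm{id}+hX$ and $\Omega^h=\theta_h(\Omega)$. For $v\in\mathrm{BH}(\Omega^h)$,
$$
D^2(v\circ\theta_h)=\theta_h^\sharp D^2v+h\operatorname{diag}\big(\partial_k^2X_k\,(\partial_kv)\circ\theta_h\big)_k. \tag{3.4}
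$$
Here $\theta^\sharp N$ stands for $D\theta\,(N\circ\theta)\,D\theta$, defined for measures by change of variables. Put
$$
j_X(x,A)=-\operatorname{div}(\alpha_0X)\,|A|+\alpha_0\frac d{dh}\Big|_{h=0}\big|(I+hDX)A(I+hDX)\big|.
$$
Since $DX$ is diagonal, the derivative exists for both norms. It equals $\sum_{i,k}(\partial_iX_i+\partial_kX_k)c_{ik}(A)$, where $c_{ik}=A_{ik}^2/|A|$ for $r=2$ and $c_{ik}=|A_{ik}|$ for $r=\infty$. In particular $j_X$ is linear in $X$. A Taylor expansion of the integrand yields
$$
\int_\Omega\alpha_0\,d|\theta_h^\sharp N|=\int_{\Omega^h}\alpha_0\,d|N|+h\int_{\Omega^h}j_X(x,dN)+o(h)\,|N|(\Omega^h), \tag{3.5}
$$
uniformly in $N$ and for $X$ bounded in $C^2$. We define the linear functional
$$
J(X)=\int_\Omega j_X(x,dD^2u)-\int_\Omega g\,X\cdot\nabla u\,dx.
$$

**Lemma 3.2.** *Let $X$ be as above and affine, and let $h\downarrow0$. Suppose that $v_h\in\mathrm{BH}(\Omega^h)$ and $z_h\in L^{d^*}(\Omega)$ satisfy*
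$$
D^2v_h\to D^2u\ \text{strictly},\qquad Tz_h\to Tu\ \text{in }L^2,\qquad \frac{v_h\circ\theta_h-z_h}h\rightharpoonup X\cdot\nabla u\ \text{in }L^{d^*}(\Omega).
$$
*Then*
$$
m_0+\tfrac12\|Tz_h-Tu\|^2\le G(z_h)+\int_{\Omega^h}\alpha_0\,d|D^2v_h|+hJ(X)+o(h).
$$

*Proof.* Let $\tilde v=v_h\circ\theta_h$. Minimality of $u$ and convexity of $R$ give $m_0+\frac12\|T\tilde v-Tu\|^2\le G(\tilde v)+R(\tilde v)$. Expanding the squares, we find
$$
G(\tilde v)=G(z_h)-h\int_\Omega gX\cdot\nabla u\,dx+o(h),\qquad \|T\tilde v-Tu\|^2=\|Tz_h-Tu\|^2+o(h).
$$
The last term of (3.4) vanishes, so $R(\tilde v)$ is given by (3.5) with $N=D^2v_h$. It remains to note that $\int j_X(x,dD^2v_h)\to\int j_X(x,dD^2u)$. For $r=2$ this follows from (3.1) and Reshetnyak's continuity theorem [1, Theorem 2.39]. For $r=\infty$, each entry converges strictly and the same argument applies entrywise. ∎

In all three applications of this lemma, the difference quotients are bounded by (3.3). Their limit is identified by transferring the change of variables, and any convolution, to a test function in $C_c^\infty(\Omega)$.

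### 3.3. Mollification along the faces

Fix an even $\varrho\in C_c^\infty(-1,1)$ with $\varrho\ge0$ and $\int\varrho=1$. Let $\rho$ and $\rho'$ be its $d$-fold and $(d-1)$-fold tensor products, and $\rho_\delta,\rho'_\delta$ the usual rescalings.

Given open boxes $\Gamma'\Subset\Gamma''\Subset\Gamma$ in every face, choose $\eta_k\in C_c^\infty((0,l_k),[0,1])$ such that $\eta_k(x_k)=1$ near $\overline{\Gamma''}$ whenever $e_k$ is tangent to $\Gamma$. Set $X^y(x)=(\eta_k(x_k)y_k)_k$ and
$$
u^\delta(x)=\int u\big(x+\delta X^y(x)\big)\rho(y)\,dy.
$$
For small $\delta$, the maps $\mathrm{id}+\delta X^y$ are diffeomorphisms of $\Omega$. Since $\eta_d=0$ near $\Gamma$, the function $u^\delta$ equals the tangential convolution of $u$ with $\rho'_\delta$ in a fixed neighbourhood of $\overline{\Gamma''}$.

**Lemma 3.3.** *We have $R(u^\delta)\le R(u)+o(\delta)$ and $\|u^\delta-u\|_{L^{d^*}}=o(\delta)$. Hence $E_0(u^\delta)\le m_0+o(\delta)$.*

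*Proof.* Average (3.4) against $\rho(y)\,dy$. Because $\int y\rho\,dy=0$ and $\partial_ku\circ(\mathrm{id}+\delta X^y)\to\partial_ku$ in $L^1$, the average of the diagonal term is $o(\delta)$ in $L^1$. For the other term use the triangle inequality and (3.5). The contribution of $j_{X^y}$ is linear in $y$ and averages to zero. Finally, since $u\in W^{1,d^*}$, we have $(u^\delta-u)/\delta\to\int X^y\cdot\nabla u\,\rho(y)\,dy=0$ in $L^{d^*}$. ∎

## 4. Boundary regularity and a Rellich identity

The field $X_\Gamma=(1-x_d/l_d)e_d$ moves $\Gamma$ inwards and preserves the hyperplanes of the other faces.

**Proposition 4.1.** *For every face, $M$ is a finite measure and*
$$
\int_\Gamma\alpha_0\,d|M|=\lim_{h\downarrow0}\frac1h\int_{S_h}\alpha_0\,d|D^2u|=J(X_\Gamma). \tag{4.1}
$$
*Moreover, $|D_{dd}u|(S_h)=o(h)$.*

*Proof. Step 1: moving inwards.* Lemma 3.2 with $X=X_\Gamma$ and $v_h=z_h=u$ gives $\int_{S_h}\alpha_0\,d|D^2u|\le hJ(X_\Gamma)+o(h)$.

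The averages $\frac1h\int_0^h\nabla u(\cdot,t)\,dt$ converge to $(\nabla'\varphi,\psi)$ in $L^1(\Gamma)$. Their tangential derivatives are the corresponding entries of $\frac1hD^2u$, restricted to $S_h$ and projected onto $\Gamma$. Thus $M$ is a finite measure and
$$
\int_\Gamma\alpha_0\,d|M|\le\liminf\frac1h\int_{S_h}\alpha_0\,d|(D^2u)^\flat|\le\limsup\frac1h\int_{S_h}\alpha_0\,d|D^2u|\le J(X_\Gamma). \tag{4.2}
$$

*Step 2: an extension across $\Gamma$.* Fix $\Gamma'\Subset\Gamma''\Subset\Gamma$ and $K\ge1$, and let $\delta=Kh$. Let $\varphi^\delta,\psi^\delta,M^\delta$ be the boundary quantities of $u^\delta$. Near $\Gamma$ the maps $\mathrm{id}+\delta X^y$ act only on $x'$. The chain rule on $\Gamma$ therefore gives
$$
\int_\Gamma\alpha_0\,d|M^\delta|\le\int_\Gamma\alpha_0\,d|M|+o(1),\qquad |M^\delta|(F)\le|M|\big(\Gamma\cap(F+[-\delta,\delta]^{d-1})\big)+o(1), \tag{4.3}
$$
uniformly over relatively closed $F\subset\Gamma$.

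Near $\overline{\Gamma''}$ we have $\psi^\delta=\psi*\rho'_\delta$, so the second derivatives of $\psi^\delta$ have $L^1$ norm at most $C/\delta$ there. Extend $\psi^\delta$ beyond $\Gamma$ by even reflections. Treating $\Gamma''$ and $\Gamma\setminus\Gamma''$ separately, we obtain
$$
e_h:=\sup_{|\xi|_\infty\le h}\big|D'\psi^\delta(\cdot+\xi)-D'\psi^\delta\big|(\Gamma)\le\frac CK+C|M|(\Gamma\setminus\Gamma')+o(1). \tag{4.4}
$$

Define $\bar u=u^\delta$ in $\Omega$. For $-h<t<0$, set
$$
\bar u(x',t)=\varphi^\delta(x')+V(x',t),\qquad V(x',t)=t\int\psi^\delta(x'+ty)\rho'(y)\,dy.
$$
The kernel $\kappa=\rho'-\operatorname{div}(y\rho')$ is even and has integral one. For $i<d$,
$$
\partial_iV=-\int\psi^\delta(x'+ty)\,\partial_i\rho'(y)\,dy,\qquad \partial_tV=\int\psi^\delta(x'+ty)\,\kappa(y)\,dy.
$$
Hence the traces of $\bar u$ and $\nabla\bar u$ from the two sides of $\Gamma$ agree.

Differentiating again expresses the second derivatives of $V$ as averages of translates of $D'\psi^\delta$. For $\partial_{it}V$ the kernel is $\kappa$. For $\partial_{ik}V$ and $\partial_{tt}V$ the kernels are $-\partial_i\rho'$ and $y_i\kappa$, which have integral zero. Consequently $|D^2\bar u(\cdot,t)-M^\delta|(\Gamma)\le Ce_h$, and
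$$
\int_{\Gamma\times(-h,0]}\alpha_0\,d|D^2\bar u|\le h\Big(\int_\Gamma\alpha_0\,d|M|+Ce_h+o(1)\Big). \tag{4.5}
$$

*Step 3: moving outwards.* By Lemma 3.3 and (4.5), $D^2\bar u\to D^2u$ strictly, and $\nabla\bar u$ is bounded in $L^{d^*}(\Gamma\times(-h,l_d))$. Apply Lemma 3.2 with $X=-X_\Gamma$, $v_h=\bar u$ and $z_h=u^\delta$. Since $E_0(u^\delta)\le m_0+o(h)$, we get
$$
J(X_\Gamma)\le\int_\Gamma\alpha_0\,d|M|+\frac CK+C|M|(\Gamma\setminus\Gamma').
$$
Letting $K\to\infty$ and $\Gamma'\uparrow\Gamma$ shows that equality holds throughout (4.2). This proves (4.1).

It also shows that $(|D^2u|-|(D^2u)^\flat|)(S_h)=o(h)$. Both norms satisfy $A_{dd}^2\le2|A|(|A|-|A^\flat|)$, so the last assertion follows from the Cauchy–Schwarz inequality. ∎

## 5. The boundary layer

### 5.1. The one-dimensional profile

For $z\in\mathbb R^{d-1}$, let $z\odot e_d$ be the symmetric matrix with off-diagonal column $z/2$ and zero diagonal blocks.

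**Lemma 5.1.** *For $A=A^\flat$ with $|A|=1$ and $t\ge0$, there are symmetric matrices $P(A,t)=P(A,t)^\flat$ and vectors $z(A,t)$, Borel in $A$ and continuous in $t$, with the following properties.*

*(a) $|P|_r\le1$. The off-diagonal column $\sigma$ of $P$ is Lipschitz in $t$, with $\sigma(0)=0$ and $|\partial_t\sigma|_r\le1$. For $t\ge1$, $P$ is constant and $P:A=1$. Moreover,*
$$
\int_0^1(1-P:A)\,dt=\Phi(A).
$$

*(b) $z$ is Lipschitz in $t$, uniformly in $A$, vanishes for $t\ge1$, and*
$$
\int_0^1\big(|z|+|A+\partial_tz\odot e_d|-1\big)\,dt=-\Phi(A).
$$

*Proof.* For $r=\infty$, take $P'=\operatorname{sign}A'$, $\sigma=\min(t,1)\operatorname{sign}b$ and $z=2(1-t)_+b$, with signs taken entrywise. Both identities are immediate.

Let $r=2$. If $b=0$, take $P=A$ and $z=0$. Otherwise write $|A'|=\cos\vartheta$ and $\sqrt2|b|=\sin\vartheta$, with $0<\vartheta\le\pi/2$. Set $t_*=|b|$ and
$$
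\sigma=\min(t,t_*)\frac b{|b|},\qquad P'=\sqrt{1-2|\sigma|^2}\,\frac{A'}{|A'|},\qquad z=\frac{2b}{|b|}\int_{\min(t,t_*)}^{t_*}\Big(|b|-\frac{|A'|\,s}{\sqrt{1-2s^2}}\Big)ds,
$$
where $P'=0$ if $A'=0$. The last integrand lies in $[0,|b|]$. Substituting $\sqrt2\,t=\sin\tau$ gives
$$
\int_0^1(1-P:A)\,dt=\frac1{\sqrt2}\int_0^\vartheta\big(1-\cos(\vartheta-\tau)\big)\cos\tau\,d\tau=\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\sqrt2}=\Phi(A).
$$
For $t<t_*$ we have $A+\partial_tz\odot e_d=|A'|(1-2t^2)^{-1/2}P$ and $|z|=\partial_t\sigma\cdot z$. The integrand in (b) therefore equals $\partial_t(\sigma\cdot z)+P:A-1$. Since $\sigma\cdot z$ vanishes at both ends, (b) follows. ∎

From now on we write $M=A\mu$, where $\mu=|M|$ and $|A(x')|=1$.

### 5.2. The upper bound

**Proposition 5.2.** $m_\varepsilon\le m_0-\varepsilon B+o(\varepsilon)$.

*Proof.* In each face fix $\Gamma'\Subset\Gamma''\Subset\Gamma$ with $\mu(\partial\Gamma'')=0$. Let $\ell=\alpha_0/\alpha_1$, $\bar\ell=\max\ell$, $h=\bar\ell\varepsilon$ and $\delta=K\varepsilon$. On $\Gamma$ define
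$$
Z(x',t)=1_{\Gamma'}(x')\,\ell(x')\,z\big(A(x'),t/\ell(x')\big),\qquad \zeta(\cdot,t)=(Z(\cdot,t)\mu)*\rho'_\delta.
$$
For small $\varepsilon$, the strips $\Gamma''\times(0,h)$ of different faces are disjoint, and $\zeta(\cdot,t)$ is supported in $\Gamma''$. Put
$$
w=\nabla u^\delta+\varepsilon\big(\zeta(x',x_d/\varepsilon),0\big)
$$
in each strip, and $w=\nabla u^\delta$ elsewhere.

The tangential derivatives of the correction have $L^1$ norm at most $C\varepsilon h/\delta\le C\varepsilon/K$. Up to this error, $\mathcal Ew=D^2u^\delta+\partial_t\zeta\odot e_d$ in the strip.

By Proposition 4.1, $\|\nabla u(\cdot,t)-(\nabla'\varphi,\psi)\|_{L^1(\Gamma)}\le Ch$ for almost every $t<h$. Every entry of $D^2u^\delta$ except the $dd$ entry contains a tangential derivative, which we put on the mollifier. This gives
$$
\big|D^2u^\delta-(M*\rho'_\delta)\,dx\big|\big(\Gamma''\times(0,h)\big)\le\frac{Ch^2}\delta+|D_{dd}u|(S_h)\le\frac{C\varepsilon}K+o(\varepsilon).
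$$
It follows that $\varepsilon^{-1}\big(E_\varepsilon(u^\delta,w)-E_0(u^\delta)\big)$ is at most
$$
\sum_\Gamma\int_0^{\bar\ell}\!\!\int_{\Gamma''}\Big(\alpha_1|\zeta|+\alpha_0\big|M*\rho'_\delta+\partial_t\zeta\odot e_d\big|-\alpha_0|M*\rho'_\delta|\Big)dx'\,dt+\frac CK+o(1).
$$
For fixed $t$, each of the three terms is the weighted mass of the mollification of a fixed measure bounded by $C\mu$. By dominated convergence and Lemma 5.1(b), the double integral tends to
$$
\int_{\Gamma'}\int_0^{\bar\ell}\big(\alpha_1|Z|+\alpha_0|A+\partial_tZ\odot e_d|-\alpha_0\big)\,dt\,d\mu=-\int_{\Gamma'}\frac{\alpha_0^2}{\alpha_1}\Phi(A)\,d\mu.
$$
Now use Lemma 3.3, and let $K\to\infty$ and $\Gamma'\uparrow\Gamma$. ∎

### 5.3. The lower bound

**Proposition 5.3.** $m_\varepsilon\ge m_0+\frac12\|Tu_\varepsilon-Tu\|^2-\varepsilon B-o(\varepsilon)$.

*Proof.* Write $(v,w)=(u_\varepsilon,w_\varepsilon)$. Fix a large $L$, and let $\delta=L\varepsilon$, $h=2\delta$ and $X=\sum_\Gamma X_\Gamma$. Then $\Omega^h=\prod_k(h,l_k-h)$.

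*Step 1: the interior.* Put $v_h=v*\rho_\delta$ on $\Omega^h$, and $\chi=1_{\Omega^h}*\rho_\delta$. We have
$$
D^2v_h=\mathcal Ew*\rho_\delta+\mathcal E\big((Dv-w)*\rho_\delta\big).
$$
Since $\alpha_0\in C^1$ and $\rho$ is even, the difference $(\alpha_01_{\Omega^h})*\rho_\delta-\alpha_0\chi$ is $o(\delta)$ at distance more than $3\delta$ from $\partial\Omega$. On the rest of $\Omega$ it is $O(\delta)$, and that set has $|\mathcal Ew|$-measure $o(1)$ by (3.1). Hence, with $C_0$ independent of $L$,
$$
\int_{\Omega^h}\alpha_0|D^2v_h|\,dx\le\int_\Omega\alpha_0\chi\,d|\mathcal Ew|+\frac{C_0}{L\varepsilon}|Dv-w|(\Omega)+o(\varepsilon).
$$
By Lemma 3.1, $D^2v_h\to D^2u$ strictly. Applying (3.3) to the maps $\theta_h+\delta y$ gives $\|v_h\circ\theta_h-v\|_{L^{d^*}}=O(\varepsilon)$. So Lemma 3.2 applies with $z_h=v$. Together with the Rellich identity (4.1), it yields
$$
m_\varepsilon-m_0-\tfrac12\|Tv-Tu\|^2\ge I_\varepsilon-2L\varepsilon\sum_\Gamma\int_\Gamma\alpha_0\,d\mu-o(\varepsilon), \tag{5.1}
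$$
where
$$
I_\varepsilon=\int_\Omega\alpha_0(1-\chi)\,d|\mathcal Ew|+\frac1\varepsilon\int_\Omega\beta\,d|Dv-w|,\qquad\beta=\alpha_1-\frac{C_0}L.
$$

*Step 2: a dual field.* Near any compact subset of $\Gamma$, and for small $\varepsilon$, we have $1-\chi=\omega(x_d/\varepsilon)$ with $\omega(t)=\int_{t/L-2}^\infty\varrho$. Note that
$$
\omega=1\text{ on }[0,L],\qquad\omega=0\text{ on }[3L,\infty),\qquad|\partial_t\omega|\le C/L,\qquad\int_0^\infty\omega\,dt=2L.
$$
Take $L$ so large that $\beta>0$, $\ell:=\alpha_0/\beta\le L$ and $\alpha_0|\partial_t\omega|\le\beta$. For $y\in\Gamma$, set
$$
\Pi_y(t)=\omega(t)\,\alpha_0(y)\,P\big(A(y),t/\ell(y)\big).
$$
The factor $\omega$ varies only where $P$ is constant. Thus the off-diagonal column of $\Pi_y$ has derivative of $r$-norm at most $\beta(y)$. By Lemma 5.1(a),
$$
\int_0^\infty\Pi_y:A(y)\,dt=2L\alpha_0(y)-\frac{\alpha_0(y)^2}{\beta(y)}\Phi(A(y)).
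$$

Let $\tau>0$. Choose finitely many disjoint compact sets $F_i\subset\Gamma$ of small diameter, on which $A$ has small oscillation, and which cover $\Gamma$ up to small $\mu$-measure. Pick $y_i\in F_i$. Choose $\phi_i\in C_c^\infty(\Gamma,[0,1])$ equal to one on $F_i$, with disjoint supports close to $F_i$. Let $\Pi(x',t)=\sum_i\phi_i(x')\Pi_{y_i}(t)$, with tangential block $\Pi'$ and off-diagonal column $\Sigma$. If these choices are fine enough, then
$$
\int_0^\infty\!\!\int_\Gamma\Pi:dM\,dt\ge2L\int_\Gamma\alpha_0\,d\mu-\int_\Gamma\frac{\alpha_0^2}\beta\Phi(A)\,d\mu-\tau. \tag{5.2}
$$
Moreover, for small $\varepsilon$, the fields $p=\Pi(x',x_d/\varepsilon)$ and $q=\varepsilon^{-1}\partial_t\Sigma(x',x_d/\varepsilon)$ satisfy
$$
|p|_r\le(1+\tau)\alpha_0(1-\chi),\qquad|q|_r\le(1+\tau)\beta/\varepsilon.
$$
The fields of different faces have disjoint supports, so
$$
(1+\tau)I_\varepsilon\ge\sum_\Gamma\Big(\int_\Omega p:d\mathcal Ew-\int_\Omega q\cdot d(D'v-w')\Big). \tag{5.3}
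$$
The field $q$ jumps only on finitely many hyperplanes parallel to $\Gamma$. The tangential derivative $D'v$ does not charge these.

*Step 3: passing to the limit.* Since $pe_d=0$ on $\Gamma$, integration by parts produces no boundary terms:
$$
\int p:d\mathcal Ew=-\int\big((\operatorname{div}'\Pi'+q)\cdot w'+w_d\operatorname{div}'\Sigma\big)dx,\qquad-\int q\cdot dD'v=-\int\operatorname{div}'\Sigma\;dD_dv.
$$
Here $\Pi'$ and $\Sigma$ are evaluated at $(x',x_d/\varepsilon)$. By Lemma 3.1, replacing $D_dv$ by $w_d$ costs $o(\varepsilon)$. The summand in (5.3) therefore equals
$$
-\int_\Omega\big(w'\cdot\operatorname{div}'\Pi'+2w_d\operatorname{div}'\Sigma\big)dx+o(\varepsilon)=\varepsilon\int_0^\infty\!\!\int_\Gamma\Pi:dM\,dt+o(\varepsilon),
$$
where we used (3.2). By (5.2), letting $\tau\to0$,
$$
\liminf\frac{I_\varepsilon}\varepsilon\ge\sum_\Gamma\Big(2L\int_\Gamma\alpha_0\,d\mu-\int_\Gamma\frac{\alpha_0^2}{\alpha_1-C_0/L}\Phi(A)\,d\mu\Big).
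$$
On inserting this into (5.1), the terms proportional to $L$ cancel. Letting $L\to\infty$ completes the proof. ∎

## 6. Dependence on the first-order weight

*Proof of Theorem 2.1.* Finiteness of $M_\Gamma$ is part of Proposition 4.1. Assertion (i) follows from Propositions 5.2 and 5.3.

For (ii), apply (i) also to the weight $\alpha_1+s\phi$, with $|s|$ small. Testing that problem with $(u_\varepsilon,w_\varepsilon)$ gives
$$
\frac s{\varepsilon^2}\int_\Omega\phi\,d|Du_\varepsilon-w_\varepsilon|\ge B(\alpha_1)-B(\alpha_1+s\phi)+o(1).
$$
Let $\varepsilon\to0$, divide by $s$, and let $s\to0$ from both sides.

For (iii), $B=0$ exactly when $D'\psi=0$ on every face. The regularizers are one-homogeneous, so differentiating the energy along the ray through a minimizer gives
$$
m_\varepsilon=\tfrac12\|f\|^2-\tfrac12\|Tu_\varepsilon\|^2,\qquad m_0=\tfrac12\|f\|^2-\tfrac12\|Tu\|^2. \tag{6.1}
$$
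Thus $\|Tu_\varepsilon\|^2-\|Tu\|^2=2\varepsilon B+o(\varepsilon)$, which implies the lower bound on $\|Tu_\varepsilon-Tu\|$.

The function $\lambda\mapsto m_{1/\lambda}$ is concave and nondecreasing, with limit $m_0$. If $B>0$, it never attains this limit, so it is strictly increasing. By (6.1), the reconstructions are pairwise distinct. Finally, $w_\varepsilon=Du_\varepsilon$ would give $m_\varepsilon=E_0(u_\varepsilon)\ge m_0$, a contradiction. ∎

*Proof of Corollary 2.2.* If (i) fails, there are $s_n\to0$ and $f_n$ with $\|f_n-Tu_{\rm true}\|^2=o(s_n)$ whose TV² solutions $v_n$ are not twisted. Comparison with $u_{\rm true}$ gives $Tv_n\to Tu_{\rm true}$ and $\limsup R(v_n)\le R(u_{\rm true})$. By (2.1) and injectivity, $v_n\to u_{\rm true}$ in $W^{1,1}$, and the Hessians converge strictly. On every face, the trace $\psi_n$ of $\partial_dv_n$ satisfies
$$
\Big\|\psi_n-\frac1h\int_0^h\partial_dv_n(\cdot,t)\,dt\Big\|_{L^1(\Gamma)}\le|D^2v_n|(S_h).
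$$
By (3.1), the constants $\psi_n$ converge to the trace of $\partial_du_{\rm true}$. This contradicts the assumption that $u_{\rm true}$ is twisted.

For (ii), fix $s$ and let $f_n\to f$. The compactness argument of Lemma 3.1 gives convergence of the solutions in $W^{1,1}$ and strict convergence of their Hessians. So the traces converge as above, and the set of data with twisted solution is open.

Let $O_n$ be the union of these sets over $s<1/n$. By (i), it contains $Tv$ for every twisted $v$. Such functions are dense in $L^{d^*}$, because the untwisted functions form a subspace of $\mathrm{BH}(\Omega)$ that does not contain $x_1x_2$. Hence $O_n$ is open and dense, and Baire's theorem applies. ∎

**Remark 6.1.** For planar denoising with scalar weights, take any twisted $f\in C^2(\overline\Omega)$. These data form an open dense set. For all small $\alpha_0$ and *every* first-order weight, the TGV and TV² solutions differ. Denoising counterexamples for $d\ge3$ follow by letting $f$ depend only on $(x_1,x_2)$. Indeed, averaging over the other variables and discarding the corresponding components of $w$ does not increase the energy.

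**Remark 6.2.** The result is compatible with the numerical observation in [8]. Take $r=\infty$ and scalar weights. For the discrete divergence used there, with mesh size $h$, the constraint $|p|_\infty\le\alpha_0$ implies $|\operatorname{div}_hp|_\infty\le4\alpha_0/h$. The second dual constraint is therefore void once the layer width $\varepsilon\alpha_0/\alpha_1$ is at most $h/4$. A threshold thus exists on each grid, and it is reached by the time the layer is thinner than a quarter of a pixel.

## 7. Conclusion

We have computed the first-order difference between weighted TGV and TV² regularization on boxes, without regularity assumptions on the solutions. To leading order, a large weight $\alpha_1$ enters the optimal value only through its boundary values, and only where the normal derivative of the TV² solution varies. This rules out the threshold known from dimension one. Two questions are left open: the extension to curved boundaries, and the exact order of $\|Tu_\varepsilon-Tu\|$, which for twisted $u$ lies between $\varepsilon$ and $o(\sqrt\varepsilon)$.

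## Appendix A. Proof of Theorem 2.3

We construct a TV² solution whose dual field has unbounded divergence at one interior point. Translate $\Omega$ so that it contains a closed disc $\overline{B_{s_0}}$ centred at the origin, and use polar coordinates $(s,\vartheta)$. In this appendix, primes denote derivatives in $\vartheta$. We may assume $n\ge2$.

*Step 1: an angular profile.* For $k>2$, consider
$$
a''=-ka-(k-1)\lambda\tan\beta,\qquad\beta'=\frac{2a'}\lambda,\qquad\lambda=\sqrt{k^2a^2+2a'^2},
$$
with $a(0)=\beta(0)=0$ and $a'(0)=1$. Write $ka=\lambda\sin\gamma$ and $\sqrt2a'=\lambda\cos\gamma$, with $\gamma(0)=0$. Then
$$
\beta'=\sqrt2\cos\gamma,\qquad\gamma'=\frac k{\sqrt2}\cos^2\gamma+\sqrt2\sin^2\gamma+\sqrt2(k-1)\tan\beta\sin\gamma. \tag{A.1}
$$
As long as $0\le\gamma\le\pi/2$, the function $\beta$ increases and the last term is nonnegative. Hence
$$
\vartheta\le\int_0^{\pi/2}\frac{d\gamma}{\frac k{\sqrt2}\cos^2\gamma+\sqrt2\sin^2\gamma}=\frac\pi{2\sqrt k},\qquad\beta\le\frac\pi{\sqrt{2k}}<\frac\pi2.
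$$
On this range $\lambda'/\lambda$ is bounded. So the solution exists until $\gamma$ reaches $\pi/2$, at some $\vartheta_k\le\pi/(2\sqrt k)$, and $\beta(\vartheta_k)>0$.

Since $\gamma'>0$, the time $\vartheta_k$ depends continuously on $k$. It tends to zero, so we can choose $k>n$ such that $\pi/(2\vartheta_k)$ is an integer. The system is invariant under $\vartheta\mapsto-\vartheta$ and under $(a,\beta)\mapsto-(a,\beta)$. Thus $(a,\beta)$ extends to a smooth solution that is odd about $0$ and even about $\vartheta_k$. It has period $4\vartheta_k$, and hence period $2\pi$.

*Step 2: a homogeneous solution.* The $C^n$ function $s^ka(\vartheta)$ has Hessian $\frac{(k-1)\lambda}{\cos\beta}s^{k-2}p$, where in the polar frame
$$
p_{ss}=\cos\beta\sin\gamma,\qquad p_{s\vartheta}=\frac{\cos\beta\cos\gamma}{\sqrt2},\qquad p_{\vartheta\vartheta}=-\sin\beta.
$$
Note that $|p|=1$. By (A.1), $p_{\vartheta\vartheta}'+2p_{s\vartheta}=0$. Therefore
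$$
\operatorname{div}p=\frac{c(\vartheta)}s\,e_s,\qquad c=p_{s\vartheta}'+p_{ss}-p_{\vartheta\vartheta}.
$$
Since $p$ is bounded, this holds in distributions across the origin. The function $c$ is odd, so $\operatorname{div}^2p=(\int_0^{2\pi}c\,d\vartheta)\,\delta_0=0$. On the other hand, (A.1) gives $c(\vartheta_k)=-(k-2)\sin\beta(\vartheta_k)\ne0$. Thus $\operatorname{div}p$ is unbounded near the origin.

*Step 3: compact support.* Let $u$ be smooth on $B_{s_0}\setminus\{0\}$, equal to $s^ka$ near the origin, and equal to $(s_0-s)_+^{n+1}$ near $s=s_0$ and beyond. The zeros of $D^2u$ in the punctured open disc form a compact set.

We remove them by adding $\frac12\phi(x)\,Hx\cdot x$, where $\phi\in C_c^\infty(B_{s_0}\setminus\{0\})$ equals one near this set. Here $H$ is a small symmetric matrix such that $-H$ is not a value of $D^2u$ on the punctured disc. Such $H$ exist, since a smooth image of a planar set is null in the three-dimensional space of symmetric matrices.

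Now $p=D^2u/|D^2u|$ is smooth on the punctured disc. Near $s=s_0$ it is the normalization of
$$
n\,e_s\otimes e_s-\frac{s_0-s}s\,e_\vartheta\otimes e_\vartheta,
$$
so it extends smoothly, with norm one, across the circle. Cutting it off outside the disc gives a field with compact support in $\Omega$ such that
$$
|p|\le1,\qquad p:D^2u=|D^2u|,\qquad\operatorname{div}^2p\in C_c^\infty(\Omega).
$$
Set $f=u+\alpha_0\operatorname{div}^2p\in C_c^n(\Omega)$. Mollifying $p$ shows that $\int_\Omega(f-u)v\,dx\le R(v)$ for all $v\in\mathrm{BH}(\Omega)$, with equality for $v=u$. Hence $u$ minimizes $E_0$.

*Step 4: no threshold.* Suppose that $m_\varepsilon=m_0$. Then $(u,\nabla u)$ minimizes $E_\varepsilon$. Perturb $\nabla u$ by $t\zeta$, where $\zeta\in C_c^\infty(B_{s_0}\setminus\{0\},\mathbb R^2)$, and let $t\downarrow0$. This gives
$$
\alpha_0\int_\Omega\zeta\cdot\operatorname{div}p\,dx\le\frac1\varepsilon\int_\Omega\alpha_1|\zeta|\,dx.
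$$
Thus $|\operatorname{div}p|\le\alpha_1/(\varepsilon\alpha_0)$ on the punctured disc, contradicting Step 2. So $m_\varepsilon<m_0$, and $u_\varepsilon\ne u$ by (6.1). ∎
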